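# The best bandwidth for the sample at hand in modal clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandwidth of a kernel-based modal clustering is usually judged against the value that minimizes the expected distance in measure from the population clustering. This paper asks how small the distance becomes when the bandwidth is the best one for the observed sample. In density estimation the two benchmarks agree to first order. In univariate modal clustering they do not. With two clusters, the sample-wise optimal error has expectation $n^{-2/7-2\theta/35+o(1)}$ instead of order $n^{-2/7}$, where $\theta$ is the persistence exponent of a Gaussian process determined by the kernel. For the Gaussian kernel, $\theta/2$ is the persistence exponent of the three-dimensional heat equation. Under a standard boundary condition, some bandwidth recovers the two clusters exactly with probability tending to one. With three or more clusters no choice of bandwidth improves on the rate $n^{-2/7}$, but the constant is strictly smaller, and the limit law is identified. Finally, a data-based selector is shown to outperform every deterministic bandwidth.

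## 1 Introduction

Modal clustering splits the sample space into the domains of attraction of the modes of a density. It therefore has a population target [2], and a partition computed from a kernel density estimate can be scored by the probability mass that it mislabels. This score is the *distance in measure*, and it depends on both the sample and the bandwidth.

Casa, Chacón and Menardi [1] removed the dependence on the sample by taking expectations, in analogy with the passage from the integrated squared error (ISE) to its mean (MISE). Building on results for mode estimation [8], they found the asymptotic form of the expected distance on the line. Its minimum is of order $n^{-2/7}$ and is reached at bandwidths of order $n^{-1/7}$. The minimizer is the oracle against which they measure data-based selectors. Yamasaki and Tanaka [21] later optimized the same criterion over the kernel.

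In density estimation, the choice between the loss and its expectation has been debated at length [12], but it makes no difference to first order: the smallest ISE available for a given sample is asymptotically equivalent to the smallest MISE [10]. Does the same hold for the distance in measure?

We show that it does not, and that the size of the gap depends on the number of clusters. With two clusters the rate changes, and the new exponent depends on the shape of the kernel (Theorem 1). With more clusters only the constant changes (Theorem 2). These results bound the risk of every bandwidth selector from below. For the Gaussian kernel and densities with four derivatives, a data-based selector attains the bounds (Theorem 3 and Corollary 2).

Some related effects are known for density estimation at a point. Special deterministic bandwidths can cancel the bias [11, 19], good local bandwidths can be asymptotically random [9], and the best location-dependent bandwidth can be out of reach of any selector [6]. The view of a kernel estimate as a process indexed by the bandwidth is taken from [14] and from the scale-space literature [3, 17, 20]. Persistence exponents for the heat equation were introduced in [5, 15] and treated rigorously in [4]. To our knowledge, the sample-wise optimum has not been studied for modal clustering, and these exponents have not been connected with bandwidth selection.

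Section 2 fixes the setting and recalls the deterministic benchmark. Section 3 states and discusses the results, and Section 4 concludes. All proofs are in Appendix A.

## 2 Background

Let $X_1,\dots,X_n$ be independent observations with density $f$ on $\mathbb R$, distribution function $F$ and law $P_f$. Write $F_n$ for the empirical distribution function. If $f$ has $r$ modes, separated by local minima $m_1<\dots<m_{r-1}$, the population clustering $\mathscr C_0=\{C_1,\dots,C_r\}$ is obtained by cutting the line at the $m_j$. Put
$$
\hat f_h(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big),\qquad f_h=\mathbb E\hat f_h .
$$

All bandwidths will be considered at once, so $\hat f_h$ need not be a Morse function. Let $S_h$ be the closure of the set of its local minimum points, strict or not. The cells of the clustering $\hat{\mathscr C}_h$ are the components of $\mathbb R\setminus S_h$ and the single points of $S_h$. For a Morse function this is the usual modal clustering, up to a null set. In every case, $\hat f_h'=0\le \hat f_h''$ on $S_h$, and $\hat f_h$ is unimodal (possibly monotone) on each cell.

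For two partitions into intervals, at least one of them finite, the distance in measure is
$$
d(\mathscr C,\mathscr D)=1-\max_{\mathcal M}\sum_{(C,D)\in\mathcal M}P_f(C\cap D).\tag{2.1}
$$
Here $\mathcal M$ runs over the matchings, that is, the sets of pairs in which no cell occurs twice. This is equivalent to the definition in [1], and composing matchings gives the triangle inequality. Given an upper limit $\bar h\in(0,\infty]$ for the bandwidth, define
$$
{\rm DM}(h)=d(\hat{\mathscr C}_h,\mathscr C_0),\qquad
{\rm EDM}_*=\inf_{0<h\le\bar h}\mathbb E\,{\rm DM}(h),\qquad
{\rm DM}_*=\inf_{0<h\le\bar h}{\rm DM}(h).
$$
Thus ${\rm EDM}_*$ is the benchmark of [1], and ${\rm DM}_*$ is the object of this paper.

The following three conditions are assumed throughout.

**(K)** $K$ is a symmetric probability density of class $C^3$, nonincreasing on $[0,\infty)$, with $|K^{(k)}(u)|\le Ce^{-|u|}$ for $0\le k\le3$.

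**(F)** $f$ is Lipschitz, and $\{f>0\}$ is an interval $(a,b)$, possibly unbounded. On this interval $f$ is of class $C^3$ and has finitely many critical points, all nondegenerate, including $r\ge2$ modes. At least one $f'''(m_j)$ is nonzero. For some $c>0$, $|f'|\ge cf$ on $(a,b)$ outside a compact subinterval.

**(B)** There is no finite $h\in(0,\bar h]$ such that $f_h'(m_j)=0\le f_h''(m_j)$ for all $j$. If $\bar h=\infty$, then also $K''(0)<0$.

Condition (B) sets aside the case in which a fixed amount of smoothing happens to leave all the minima in place. It holds automatically for small $\bar h$, by (A.1) below, and Remark 2 gives examples with $\bar h=\infty$. For exact recovery we will add the boundary condition that is customary when counting the modes of kernel estimates [16].

**(S)** For some $c>0$, $|f'|\ge c$ on $(a,b)$ outside a compact subinterval. In particular, the support is bounded.

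With $\mu_2(K)=\int u^2K$ and $R(K')=\int K'^2$, put
$$
w_j=\frac{f(m_j)}{f''(m_j)},\qquad \sigma_j^2=R(K')f(m_j),\qquad \kappa_j=\frac{\mu_2(K)f'''(m_j)}{2\sigma_j}.
$$
At $h=sn^{-1/7}$, the asymptotic expected distance of [1, Theorem 1] equals $n^{-2/7}A(s)$, where
$$
A(s)=\sum_{j=1}^{r-1}w_j\sigma_j\,\mathbb E\big|\kappa_js^2+s^{-3/2}N\big|
$$
and $N$ is standard normal. Let $A_*=\min_{s>0}A(s)>0$. We need that result in the following form.

**Lemma 1.** *$n^{2/7}\,{\rm EDM}_*\to A_*$.*

## 3 Sample-wise optimal smoothing for modal clustering

### 3.1 Asymptotics of the smallest distance in measure

Let $W$ be a two-sided Brownian motion, and define
$$
Z(t)=\frac{e^{-t/2}}{R(K')^{1/2}}\int K''(u)W(e^tu)\,du=-\frac{e^{-t/2}}{R(K')^{1/2}}\int K'(e^{-t}v)\,dW(v).\tag{3.1}
$$
This process describes the standardized noise in $\hat f_h'(m_j)$ as a function of $t=\log h$. It is centered, Gaussian and stationary, with $C^1$ paths and covariance
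$$
\rho(t)=\frac{e^{t/2}}{R(K')}\int K'(u)K'(e^tu)\,du\ \ge 0.\tag{3.2}
$$
Write $p(T,u)=\mathbb P(Z>u\text{ on }[0,T])$. The next lemma is of a standard type (compare [4]).

**Lemma 2.** *There is $\theta=\theta(K)\in(0,\infty)$ such that $T^{-1}\log p(T,u_T)\to-\theta$ whenever $T\to\infty$ and $u_T\to0$.*

The number $\theta$ is called the *persistence exponent* of $Z$. It governs the case of two clusters.

**Theorem 1.** *Let $r=2$ and $\gamma=2\theta(K)/35$.*

*(a) We have*
$$
n^{-2/7-\gamma+o(1)}\le \mathbb E\,{\rm DM}_*\le n^{-2/7-\gamma+o(1)}+O(n^{-2/5}),
$$
*and the last term can be dropped under (S). Hence $\mathbb E\,{\rm DM}_*=n^{-2/7-\gamma+o(1)}$ if $\theta(K)\le2$ or if (S) holds.*

*(b) Under (S),*
$$
\mathbb P\big({\rm DM}(h)=0\text{ for some }h\le\bar h\big)=1-n^{-\gamma+o(1)}.
$$

To evaluate the exponent, let $b_\alpha$ denote the persistence exponent for the covariance $\operatorname{sech}^{\alpha+1}(t/2)$. Dembo and Mukherjee [4, (1.12)] proved that the solution of the heat equation in $\mathbb R^3$, started from white noise, keeps its sign at a given point during $[1,T]$ with probability $T^{-b_{1/2}+o(1)}$.

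**Corollary 1.** *Let $r=2$.*

*(a) For the Gaussian kernel, $\theta=2b_{1/2}$ and*
$$
\mathbb E\,{\rm DM}_*=n^{-2/7-4b_{1/2}/35+o(1)},\qquad 0.311<\tfrac27+\tfrac4{35}b_{1/2}<0.318.
$$

*(b) For $K(u)\propto\int_{|u|}^\infty ve^{-v^3}dv$, we have $\theta=9/16$ and $\mathbb E\,{\rm DM}_*=n^{-89/280+o(1)}$.*

*(c) Assume (S). For every $\lambda>2/7$ there is a $C^\infty$ kernel, supported in $[-1,1]$ and satisfying (K), for which $\mathbb E\,{\rm DM}_*=n^{-\lambda+o(1)}$ when $\bar h$ is a sufficiently small constant.*

With more than two clusters, one bandwidth has to serve several boundaries. Let $Z_1,\dots,Z_{r-1}$ be independent copies of $Z$, and define
$$
\Lambda(s)=\sum_{j=1}^{r-1}w_j\sigma_j\big|\kappa_js^2+s^{-3/2}Z_j(\log s)\big|,\qquad \Lambda_*=\inf_{s>0}\Lambda(s).
$$
Note that $\mathbb E\Lambda(s)=A(s)$.

**Theorem 2.** *Let $r\ge3$. Then $n^{2/7}{\rm DM}_*\to\Lambda_*$ in distribution, and $n^{2/7}\mathbb E\,{\rm DM}_*\to\mathbb E\Lambda_*$. Moreover, $\Lambda_*>0$ almost surely and $\mathbb E\Lambda_*<A_*$. In particular, the probability that some bandwidth recovers $\mathscr C_0$ exactly tends to zero.*

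### 3.2 A data-based selector

The gain can be realized from the data. Suppose that $f$ is of class $C^q$ near each $m_j$, for an integer $q\ge4$. Take a compactly supported $C^3$ function $G$ with $\int G=1$ and $\int u^iG=0$ for $1\le i\le q-2$. Let $\tilde f$ be the kernel estimate with kernel $G$ and bandwidth $n^{-1/(2q+1)}$. The selector is built in three steps and does not require knowledge of $r$.

1. Find the points $x\in S_{n^{-1/7}}$ with $1/\log n\le F_n(x)\le1-1/\log n$.
2. Move each of them to a nearest zero of $\tilde f'$, and cut the line there to get a pilot partition $\tilde{\mathscr C}$. If step 1 gives infinitely many points, make no cut.
3. Let $\hat h$ minimize $d_n(\hat{\mathscr C}_h,\tilde{\mathscr C})$ over $0<h\le\bar h$, where $d_n$ is (2.1) with the empirical measure in place of $P_f$.

The criterion in step 3 is the fraction of observations on which the two clusterings disagree. It takes finitely many values, so a minimizer exists.

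**Theorem 3.** *For every $r\ge2$, $\ \mathbb E\big[{\rm DM}(\hat h)-{\rm DM}_*\big]=O\big(n^{-(q-1)/(2q+1)}\big)$.*

Already for $q=4$ the remainder is $O(n^{-1/3})$. Combining this with the preceding results gives the following.

**Corollary 2.** *For $q\ge4$,*
$$
\frac{\mathbb E\,{\rm DM}(\hat h)}{{\rm EDM}_*}\longrightarrow
\begin{cases}0,& r=2,\\[2pt] \mathbb E\Lambda_*/A_*\in(0,1),& r\ge3.\end{cases}
$$
*If $r\ge3$, no selector has a smaller limit. If $r=2$ and $K$ is Gaussian, then $\mathbb E\,{\rm DM}(\hat h)=n^{-2/7-4b_{1/2}/35+o(1)}$, and no selector has a better exponent.*

### 3.3 Some remarks

*Remark 1.* The factor $2/35$ is $1/5-1/7$. Below $h\approx n^{-1/5}$ the valley of the estimate breaks into spurious clusters. Above $h\approx n^{-1/7}$ the bias keeps the estimated boundary on one side of $m_1$. In between, the boundary oscillates around $m_1$ as $h$ varies, and each crossing puts the cut exactly in place. A crossing fails to occur essentially when $Z$ keeps its sign over an interval of length $(2/35)\log n$, and these rare samples determine the risk. For the Gaussian kernel $\gamma$ is about $0.03$, so the convergence in Theorem 1(b) is very slow.

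*Remark 2.* Let $K=\phi$ be Gaussian and $f(x)=\pi_1\phi(x+\mu)+(1-\pi_1)\phi(x-\mu)$, with $\pi_1\ne1/2$ and three nondegenerate critical points. The minimum $m$ lies in $(-\mu,\mu)$ and is nonzero. Using $f'(m)=0$, one finds that $f_h'(m)$ is a positive smooth function of $h^2$ times
$$e^{2\mu m/(1+h^2)}-e^{2\mu m}.$$
This is nonzero for $h>0$ and of exact order $h^2$ as $h\to0$. Hence (F) and (B) hold with $\bar h=\infty$, and Corollaries 1(a) and 2 apply with no restriction on the bandwidth.

*Remark 3.* For deterministic bandwidths, the choice among second-order kernels affects only the constant $A_*$ (see [21]). Corollary 1(c) shows that, for the sample-wise optimum, symmetric unimodal kernels produce every exponent above $2/7$.

*Remark 4.* The selector $\hat h$ owes its accuracy to the pilot, and it is not claimed to beat the pilot partition itself. Theorem 3 shows that the minimizer of the expected distance is not a lower benchmark for selectors, even in expectation. Theorems 1 and 2 show how much of the accuracy of any pilot, however good, can be passed to the kernel clustering through the bandwidth alone.

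## 4 Conclusions

For the distance in measure, minimizing over the bandwidth and taking expectations do not commute, even to first order. The ISE averages many nearly independent local errors and concentrates around its mean. On the line, the distance in measure involves only $r-1$ local errors, and a suitable bandwidth can partly cancel them. With one boundary the cancellation can be complete, and the risk is set by a persistence probability. With several boundaries the rate $n^{-2/7}$ cannot be improved, although the constant can.

These results are asymptotic, and finite-sample performance has not been examined. Multivariate densities, and densities with $f'''(m_j)=0$ for all $j$, are not covered.

## Appendix A. Proofs

Fix $\varepsilon\in(0,1/100]$ and put $\ell=\log n$,
$$
I_n=[n^{-1/5+\varepsilon},n^{-1/7+\varepsilon}],\qquad J_n=[n^{-1/5-\varepsilon},n^{-1/7+\varepsilon}].
$$
Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $h$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-k})$ for every $k$. All bounds below hold on measurable events, so $\mathbb P$ and $\mathbb E$ may be read as outer probability and expectation wherever measurability is in doubt.

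As $h\to0$, conditions (K) and (F) give $f_h'\to f'$ and $f_h''\to f''$ uniformly on compact subsets of $(a,b)$, and
$$
f_h'(m_j)=\sigma_j\kappa_jh^2+o(h^2).\tag{A.1}
$$
For any fixed $h_1<\infty$, the following hold w.o.p. for all $|x|\le n$ and $n^{-1/4}\le h\le h_1$:
$$
|\hat f_h^{(k)}(x)-f_h^{(k)}(x)|\le C\ell\,(nh^{2k+1})^{-1/2},\qquad k=1,2,\tag{A.2}
$$
$$
|\hat f_h'(x)-f_h'(x)|\le C\ell\,\{f_h(x)/(nh^3)\}^{1/2}+C\ell^2/(nh^2).\tag{A.3}
$$
Indeed, for fixed $(x,h)$, Bernstein's inequality gives each bound with failure probability at most $2e^{-\ell^2}$. For (A.3), the variance is bounded using $K'^2\le2\|K''\|_\infty K$, which holds for every nonnegative function with bounded second derivative. All the functions involved are $O(n)$-Lipschitz in $(x,h)$, so a union bound over a grid of mesh $n^{-20}$ gives uniformity.

### A.1 The distance in measure at each scale

Put $\tau_n=0$ under (S), and $\tau_n=n^{-2/5}$ otherwise.

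**Lemma 3.** *W.o.p., for all $h\in I_n$,*
$$
{\rm DM}(h)=(1+o(1))\sum_jw_j|\hat f_h'(m_j)|+O(\tau_n),
$$
*where the $o$ and $O$ terms have deterministic bounds that are uniform in $h$.*

*Proof.* Choose $[a',b']\subset(a,b)$, containing all critical points in its interior, and $\eta>0$, such that $f'\ge cf$ on $(a,a'+\eta]$ and $f'\le-cf$ on $[b'-\eta,b)$. Under (S), arrange also that $|f'|\ge c$ on these two sets.

By (A.2), $\hat f_h'\to f'$ and $\hat f_h''\to f''$ uniformly over $[a',b']$ and $h\in I_n$. So $\hat f_h$ has exactly one critical point near each critical point of $f$, of the same type, and no others in $[a',b']$. By the mean value theorem its minima satisfy
$$
\hat m_j-m_j=-(1+o(1))\hat f_h'(m_j)/f''(m_j).
$$

Consider the right tail. If (S) holds, put $b_n=b$. For $x\in[b',b]$ we have $f_h'(x)\le-c/3+Ce^{-\eta/h}$, so $\hat f_h'(x)<0$ by (A.2).

Otherwise, define $b_n>b'$ by $f(b_n)=n^{-2/5}$. Since $f'\le-cf$, we have $b_n=O(\ell)$ and $1-F(b_n)\le Cn^{-2/5}$. For $x\in[b',b_n]$,
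$$
f_h'(x)\le-cf_h(x)+Ce^{-\eta/h},\qquad f_h(x)\ge f(x)/3\ge n^{-2/5}/3,
$$
where the second bound holds because $f$ decreases on $[x-\eta,x]$. As $nh^3\ge n^{2/5+3\varepsilon}$, the right side of (A.3) is $o(f_h(x))$. Again $\hat f_h'(x)<0$.

The left tail gives a point $a_n$ in the same way. Thus $S_h\cap(a_n,b_n)=\{\hat m_1,\dots,\hat m_{r-1}\}$, and the complement of $(a_n,b_n)$ has mass $O(\tau_n)$. Any matching other than the natural one mislabels a mass bounded away from zero. Therefore ${\rm DM}(h)=\sum_j|F(\hat m_j)-F(m_j)|+O(\tau_n)$, and the claim follows. ∎

From now on, fix $\eta,c_0>0$ such that the intervals $[m_j-\eta,m_j+\eta]$ are disjoint and $f\ge c_0$ on them.

**Lemma 4.** *If ${\rm DM}(h)<c_0\eta/2$, then for each $j$ there is $x_j\in S_h$ such that $|x_j-m_j|\le{\rm DM}(h)/c_0$ and $\hat f_h$ is unimodal on $[x_j,m_j+\eta/2]$.*

*Proof.* Take an optimal matching and a number $t$ with ${\rm DM}(h)/c_0<t<\eta/2$. Every subinterval of $[m_j-\eta,m_j+\eta]$ of length $t$ contains a correctly labeled point. So the cell matched with $C_{j+1}$ meets both $(m_j,m_j+t)$ and $(m_j+\eta/2,m_j+\eta)$, and it omits a point of $(m_j-t,m_j)$. Its left endpoint $x_j$ therefore belongs to $S_h$ and lies within $t$ of $m_j$. Now let $t$ decrease to ${\rm DM}(h)/c_0$. ∎

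Since $\hat f_h'(x_j)=0$, the mean value theorem and (A.2) show that w.o.p.
$$
{\rm DM}(h)\ge c\min\Big\{1,\ \frac{\max_j|\hat f_h'(m_j)|}{1+\ell(nh^5)^{-1/2}}\Big\}\qquad\text{for all }h\in[n^{-1/4},1].\tag{A.4}
$$

**Lemma 5.** *W.o.p., ${\rm DM}(h)\ge c_0n^{-1/5}$ for all $0<h\le n^{-1/5-\varepsilon}$.*

*Proof.* Put $\delta=n^{-1/5}$. If ${\rm DM}(h)<c_0\delta$, Lemma 4 shows that $\hat f_h$ is monotone on $[m_1+\delta,m_1+2\delta]$ or on $[m_1+2\delta,m_1+3\delta]$. Let $Q$ be either interval. We show that w.o.p. $\hat f_h$ is not monotone on $Q$ for any $h\le n^{-1/5-\varepsilon}$.

*Case $h\le n^{-2}$.* W.o.p. the middle third of $Q$ contains an observation, and there $\hat f_h\ge K(0)/(nh)$. Each outer third contains a point at distance at least $\delta/(12n)$ from all observations. At such a point
$$\hat f_h\le Ch^{-1}\exp(-n^{4/5}/12)<K(0)/(nh).$$
So $\hat f_h$ is not monotone on $Q$.

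*Case $n^{-2}\le h\le n^{-1/5-\varepsilon}$.* Put $V(x,h)=nh^2\hat f_h'(x)=\sum_iK'((x-X_i)/h)$, and fix $h$ for the moment. Place $L=\lfloor\delta/(4\ell h)\rfloor$ disjoint windows $(y_k-2\ell h,y_k+2\ell h)$ in $Q$. Let $V_k$ be the part of the sum $V(y_k,h)$ that comes from observations in the $k$th window. By (K), $|V_k-V(y_k,h)|\le C/n$.

Replace the sample by a Poisson process with intensity $nf$. The probability of any event for the original sample is at most $e\sqrt n$ times its Poisson probability. In the Poisson model the $V_k$ are independent.

Suppose first that the intensity on the $k$th window is the constant $nf(y_k)$. Then $V_k$ has a symmetric law, because $K'$ is odd. Fix a nondegenerate compact interval $U$ on which $K''\ne0$. With probability at least $c\min(1,nh)$, some point $X$ of the process has $(y_k-X)/h\in U$. Given their number, these points are independent and uniform. Conditionally on this number and on all points of the process except one of these, $V_k$ has a density bounded by a constant depending only on $K$ and $U$. Hence there is a constant $\zeta>0$ such that
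$$
\mathbb P(V_k>\zeta)\ge c\min(1,nh),\qquad \mathbb P(V_k<-\zeta)\ge c\min(1,nh).\tag{A.5}
$$

By the formula for the Hellinger affinity, the total variation distance between Poisson processes with intensities $\lambda_1,\lambda_2$ is at most $\|\sqrt{\lambda_1}-\sqrt{\lambda_2}\|_2$. On $Q$ we have $f\ge c_0$ and $|f'|\le C\delta$. Restoring the true intensity on the window therefore changes probabilities by at most
$$
C\{n\delta^2(\ell h)^3\}^{1/2}=C\ell^{3/2}n^{3/10}h^{3/2}\le C\ell^{3/2}\min\{n^{-3\varepsilon/2},\ n^{-7/10}\,nh\}.
$$
This is $o(\min(1,nh))$, so (A.5) remains true with a smaller $c$.

Now $L\min(1,nh)\ge cn^\varepsilon/\ell$. For the original sample, outside an event of probability $C\sqrt n\exp(-cn^\varepsilon/\ell)$, some $V_k$ is above $\zeta$ and another is below $-\zeta$. Take a union bound over a grid of bandwidths of mesh $n^{-4}$. Since $|\partial_hV|\le Cn/h\le Cn^3$, w.o.p. $V(\cdot,h)$ takes both signs on $Q$ for every $h$ in the range. ∎

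**Lemma 6.** *W.o.p., ${\rm DM}(h)\ge cn^{-2/7+2\varepsilon}$ for all $n^{-1/7+\varepsilon}\le h\le\bar h$.*

*Proof.* Take $j$ with $\kappa_j\ne0$ and a small constant $h_0$. For $n^{-1/7+\varepsilon}\le h\le h_0$, (A.1) and (A.2) give $|\hat f_h'(m_j)|\ge ch^2$. Then (A.4) gives ${\rm DM}(h)\ge ch^2$.

Next let $h\in[h_0,h_1]$, where $h_1\le\bar h$ is finite. By (B) and continuity, $\max_j\max\{|f_h'(m_j)|,-f_h''(m_j)\}$ is bounded below by a positive constant. By (A.2), so is the same expression for $\hat f_h$. On this range $\hat f_h''$ and $\hat f_h'''$ are uniformly bounded, and $\hat f_h'=0\le\hat f_h''$ on $S_h$. So some $m_j$ is at distance at least $c$ from $S_h$, and Lemma 4 gives ${\rm DM}(h)\ge c$.

Finally, suppose $\bar h=\infty$, so that $K''\le-c$ on some interval $[-u_0,u_0]$. By taking $B$ large, we can ensure that w.o.p. the fraction of observations outside $[m_1-B,m_1+B]$ is below any prescribed positive constant. Then $\hat f_h''<0$ on $[m_1-\eta,m_1+\eta]$ for all $h\ge(B+\eta)/u_0$, and Lemma 4 again gives ${\rm DM}(h)\ge c$. ∎

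### A.2 Gaussian approximation

Define
$$
Y_j(h)=\sigma_j^{-1}(nh^3)^{1/2}\hat f_h'(m_j),\qquad \nu_j(h)=\mathbb EY_j(h).
$$
By (A.1), uniformly for $h=sn^{-1/7}\in J_n$,
$$
\nu_j(h)=s^{7/2}(\kappa_j+o(1)).\tag{A.6}
$$

**Lemma 7.** *For each $n$, the sample can be coupled with independent copies $Z_1,\dots,Z_{r-1}$ of $Z$ so that w.o.p.*
$$
\max_j\sup_{h\in J_n}|Y_j(h)-\nu_j(h)-Z_j(\log h)|\le n^{-1/20}.
$$

*Proof.* Let $\alpha_n=\sqrt n(F_n-F)$. Integration by parts and $\int K''=0$ give
$$
\sigma_j\{Y_j(h)-\nu_j(h)\}=h^{-1/2}\int K''(u)\{\alpha_n(m_j+hu)-\alpha_n(m_j)\}\,du.\tag{A.7}
$$
The range $|u|>\ell$ contributes $O((nh)^{-1/2})$, since $|\alpha_n|\le\sqrt n$.

The Komlós–Major–Tusnády theorem [13] provides a Brownian bridge $B_n$ such that, for all $x>0$,
$$\mathbb P\big(\|\alpha_n-B_n\circ F\|_\infty>n^{-1/2}(C\ell+x)\big)\le Ce^{-cx}.$$
Take $x=\ell^2$, and write $B_n(t)=W_0(t)-tW_0(1)$ for a Brownian motion $W_0$. The $\frac13$-Hölder norm of $W_0$ on $[0,1]$ has Gaussian tails, so it is at most $\ell$ w.o.p. Also $F(m_j+v)=F(m_j)+f(m_j)v+O(|v|^3)$, because $f'(m_j)=0$. Thus, w.o.p., for $v$ in a small fixed neighborhood of zero,
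$$
\alpha_n(m_j+v)-\alpha_n(m_j)=f(m_j)^{1/2}W_j(v)+O(\ell|v|+\ell^2n^{-1/2}),
$$
where
$$W_j(v)=f(m_j)^{-1/2}\{W_0(F(m_j)+f(m_j)v)-W_0(F(m_j))\}.$$
The $W_j$ use increments of $W_0$ over disjoint intervals, so they extend to independent two-sided Brownian motions on $\mathbb R$. Define $Z_j$ from $W_j$ by (3.1).

Substitute into (A.7) for $|u|\le\ell$. W.o.p. $|W_j(v)|\le\ell(1+|v|)$ for all $v$, so restoring the range $|u|>\ell$ for $W_j$ costs $O(\ell^2n^{-1}h^{-1/2})$. The total error is $O(\ell h^{1/2}+\ell^2(nh)^{-1/2})$, which is $o(n^{-1/20})$ on $J_n$. ∎

Write $\xi_n(s)=n^{2/7}{\rm DM}(sn^{-1/7})$, and let $|Y(h)|$ be the Euclidean norm of $(Y_j(h))_j$. On $J_n$ we have $n^{2/7}h/\ell\ge n^{1/15}$. So (A.4) and Lemmas 5 and 6 give w.o.p., for all $h=sn^{-1/7}\le\bar h$,
$$
\xi_n(s)\ge
\begin{cases}
c\min\big\{n^{2/7},\ |Y(h)|s^{-3/2},\ |Y(h)|n^{1/15}\big\},& h\in J_n,\\[2pt]
cn^{2\varepsilon},& h\notin J_n.
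\end{cases}\tag{A.8}
$$

Let $\Lambda_n$ be the copy of $\Lambda$ built from the shifted processes $Z_j(\cdot-\ell/7)$. By Lemmas 3 and 7 and (A.6), for each fixed $S>1$,
$$
\sup_{1/S\le s\le S}|\xi_n(s)-\Lambda_n(s)|\to0\ \text{ in probability},\qquad
\sup_{1/S\le s\le S}\mathbb E\,\xi_n(s)^2=O(1).\tag{A.9}
$$
The moment bound uses $\mathbb E\hat f_h'(m_j)^2=O(h^4+(nh^3)^{-1})$, together with ${\rm DM}\le1$ on the event where Lemma 3 fails.

### A.3 Proofs of the results in the text

*Proof of Lemma 1.* Take deterministic bandwidths $h_n=s_nn^{-1/7}\le\bar h$, and pass to a subsequence along which $s_n\to s\in[0,\infty]$. If $0<s<\infty$, then (A.9) gives $\mathbb E\xi_n(s_n)\to A(s)$.

Otherwise $\xi_n(s_n)\to\infty$ in probability, by (A.8). This is immediate for $h_n\notin J_n$. For $h_n\in J_n$, use Lemma 7 and (A.6). If $s=0$, then $Y(h_n)$ is asymptotically standard normal. If $s=\infty$, then $|Y(h_n)|\ge cs_n^{7/2}$ with probability tending to one.

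Thus $\liminf n^{2/7}{\rm EDM}_*\ge A_*$. Taking $s_n$ to be a minimizer of $A$ gives the matching upper bound. ∎

*Proof of Lemma 2.* Since $\rho\ge0$, Slepian's inequality gives $p(T+T',0)\ge p(T,0)p(T',0)$. Also $p(T,0)>0$ for small $T$. By subadditivity, $\theta=-\lim T^{-1}\log p(T,0)$ exists and is finite.

By (3.2), $\rho(t)\le Ce^{-|t|/2}$. For a large spacing $T_0$, the covariance matrix of $(Z(iT_0))_{1\le i\le k}$ therefore has all its eigenvalues in $[1/2,3/2]$. The density of this vector is at most $\pi^{-k/2}e^{-|x|^2/3}$. Integrating over the positive orthant gives $p(kT_0,0)\le(\sqrt3/2)^k$, so $\theta>0$.

It remains to change the level. Choose $0<u_1<u_2$ with $\int_{u_1}^{u_2}|K'|>0$. Let $\chi(v)=v^{-1/2}$ on $[u_1,u_2e^T]$ and $\chi=0$ elsewhere, so that $\|\chi\|_2^2=T+\log(u_2/u_1)$. Adding the drift $\chi(v)\,dv$ to $dW$ increases $Z(t)$ by
$$
R(K')^{-1/2}\int_{u_1e^{-t}}^{u_2e^{T-t}}|K'(u)|u^{-1/2}\,du\ \ge c,\qquad 0\le t\le T.
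$$
Apply the Cameron–Martin formula with the drift $(w/c)\chi$, followed by Hölder's inequality. For $w\ge0$, $k>1$ and $T\ge1$, this gives
$$
p(T,u-w)\le p(T,u)^{1-1/k}\exp(Ckw^2T).
$$
Use this with $w=|u_T|$ and $u\in\{0,|u_T|\}$. Letting $T\to\infty$ and then $k\to\infty$ proves the claim. ∎

*Proof of Theorem 1.* We drop the index $j=1$.

*Upper bounds.* Let $E_n$ be the event that $h\mapsto\hat f_h'(m)$ has no zero in $[n^{-1/5+\varepsilon},n^{-1/7-\varepsilon}]$. On $E_n$, the continuous function $Y$ has constant sign on this interval. There $|\nu|\le Cn^{-7\varepsilon/2}$, by (A.6). Put $u_n=Cn^{-7\varepsilon/2}+n^{-1/20}$. If $E_n$ and the event of Lemma 7 both hold, then $Z$ or $-Z$ stays above $-u_n$ on a fixed interval of length $(2/35-2\varepsilon)\ell$. Lemma 2 gives
$$
\mathbb P(E_n)\le n^{-\gamma+2\varepsilon\theta+o(1)}.
$$
Now work on the event of Lemma 3 and (A.2). If $E_n$ fails, some bandwidth has ${\rm DM}(h)\le C\tau_n$, and this is zero under (S). In any case, ${\rm DM}_*\le{\rm DM}(n^{-1/7})\le C\ell n^{-2/7}$. Consequently
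$$
\mathbb E\,{\rm DM}_*\le n^{-2/7-\gamma+2\varepsilon\theta+o(1)}+C\tau_n .
$$
Under (S), the probability that no bandwidth has ${\rm DM}(h)=0$ is at most $n^{-\gamma+2\varepsilon\theta+o(1)}$.

*Lower bounds.* Let $E_n'$ be the event that $\operatorname{sign}(\kappa)Z(\log h)>2/\ell$ for all $h\in J_n$. By Lemma 2,
$$\mathbb P(E_n')=n^{-\gamma-2\varepsilon\theta+o(1)}.$$
This remains true after intersecting $E_n'$ with an event that holds w.o.p. By (A.6), $\nu$ has the sign of $\kappa$ throughout $J_n$. So on $E_n'$, Lemma 7 gives $|Y|\ge1/\ell$ on $J_n$. Since $s\le n^\varepsilon$ on $J_n$, (A.8) yields ${\rm DM}_*\ge n^{-2/7-2\varepsilon}$. Therefore
$$
\mathbb P({\rm DM}_*>0)\ge n^{-\gamma-2\varepsilon\theta+o(1)},\qquad
\mathbb E\,{\rm DM}_*\ge n^{-2/7-\gamma-2\varepsilon(1+\theta)+o(1)}.
$$
Letting $\varepsilon\to0$ proves both parts. ∎

*Proof of Corollary 1.* Two published facts are needed.

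The first is $b_0=3/16$, obtained in [18] and [7]. Precisely, [7] proves that the power series with independent standard normal coefficients has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability asymptotic to a constant times $\epsilon^{3/8}$. After the substitution $x=\tanh(t/2)$, the normalized series has covariance $\operatorname{sech}(t/2)$, and the interval has length $2\log(1/\epsilon)+o(1)$.

The second is that $b_\alpha/(\alpha+1)$ is nonincreasing and $b_\alpha/\sqrt{\alpha+1}$ is nondecreasing [4, Lemma 1.1]. Together they give
$$\tfrac3{16}\sqrt{3/2}\le b_{1/2}\le\tfrac9{32}.$$

For the Gaussian kernel, (3.2) gives $\rho(t)=\operatorname{sech}^{3/2}t$, so $\theta=2b_{1/2}$. For the kernel in (b), it gives $\rho(t)=2e^{3t/2}/(1+e^{3t})=\operatorname{sech}(3t/2)$, so $\theta=3b_0=9/16$. In both cases $\theta<2$, and Theorem 1(a) applies.

For (c), take a nonzero $C^\infty$ function $g\ge0$ supported in $[-1,0]$. For $\omega>0$, let
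$$K_\omega(u)\propto\int_{|u|}^\infty v^{-1/2}g(\omega\log v)\,dv.$$
This kernel is constant near zero, is smooth, vanishes outside $[-1,1]$ and satisfies (K). A change of variables in (3.2) gives $\rho_\omega(t)=\rho_1(\omega t)$. Hence $\theta(K_\omega)=\omega\,\theta(K_1)$, which takes every positive value. ∎

*Proof of Theorem 2.* Put $\mathbf Z=(Z_1,\dots,Z_{r-1})$. Let $\mathbf v$ be a deterministic $B$-Lipschitz map from a unit interval $I$ to $\mathbb R^{r-1}$. Since $r-1\ge2$,
$$
\mathbb P\Big(\inf_I|\mathbf Z+\mathbf v|\le x\Big)\le C_Bx^{2/3},\qquad 0<x\le1.\tag{A.10}
$$
To see this, note that $\sup_I|\mathbf Z'|$ has a finite second moment, so it exceeds $x^{-1/3}$ with probability $O(x^{2/3})$. If it does not, the event in (A.10) forces $|\mathbf Z+\mathbf v|\le(2+B)x$ at some point of a grid of mesh $x^{4/3}$. Each of the $O(x^{-4/3})$ grid points contributes a probability $O(x^2)$.

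*Positivity.* We have $\Lambda(e^t)\ge ce^{-3t/2}|\mathbf Z(t)+e^{7t/2}\boldsymbol\kappa|$, where $\boldsymbol\kappa=(\kappa_j)_j\ne0$. By (A.10), almost surely $\Lambda$ has no zero. Apply (A.10) on $[-i-1,-i]$ with $x=e^{-i}$. The Borel–Cantelli lemma then gives $\Lambda(s)\to\infty$ as $s\to0$. Markov's inequality on unit intervals gives
$$
\mathbb P\big(|\mathbf Z(\log s)|\le s\text{ for all }s\ge S\big)\to1\qquad\text{as }S\to\infty,\tag{A.11}
$$
so $\Lambda(s)\to\infty$ also as $s\to\infty$. By continuity, $\Lambda_*>0$.

*Convergence.* Let $S=e^{i_0}$ for a large integer $i_0$, and consider $h=sn^{-1/7}\in J_n$.

If $s<1/S$, then $s\in[e^{-i-1},e^{-i}]$ for some $i_0\le i\le\ell$. Apply (A.10) with $\mathbf v=0$ and $x=i^{-3}$. Outside an event of probability $C/i_0$, we get $|\mathbf Z(\log h)|>i^{-3}$ on all these ranges. There $|\nu_j(h)|\le Ce^{-7i/2}$, so Lemma 7 gives $|Y(h)|\ge i^{-3}/2$. By (A.8),
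$$\xi_n(s)\ge c\min\{i^{-3}e^{3i/2},\ \ell^{-3}n^{1/15}\}.$$

If $s>S$, use (A.11) for the shifted process, together with (A.6) and Lemma 7. Outside an event whose probability tends to zero as $n,S\to\infty$, we get $|Y(h)|\ge cs^{7/2}$ for all such $s$. By (A.8), $\xi_n(s)\ge c\min\{S^2,n^{1/15}\}$.

Bandwidths outside $J_n$ are covered by (A.8). Hence, for each $M$,
$$
\lim_{S\to\infty}\limsup_{n\to\infty}\mathbb P\Big(\inf_{s\notin[1/S,S]}\xi_n(s)\le M\Big)=0,
$$
where the infimum is restricted to $sn^{-1/7}\le\bar h$. By (A.9), $\inf_{[1/S,S]}\xi_n$ converges in distribution to $\inf_{[1/S,S]}\Lambda$, and the latter decreases to $\Lambda_*$ as $S\to\infty$. So $n^{2/7}{\rm DM}_*\to\Lambda_*$ in distribution. The means converge because $n^{2/7}{\rm DM}_*\le\xi_n(1)$, which is bounded in $L^2$.

*Strict inequality.* Let $s_0$ minimize $A$. Almost surely no summand of $\Lambda(s_0)$ vanishes, so $\Lambda$ is differentiable at $s_0$. By stationarity, $\mathbf Z'(\log s_0)$ is independent of $\mathbf Z(\log s_0)$. Its coordinates have positive variance, because $\rho$ is not constant. Conditionally on $\mathbf Z(\log s_0)$, the derivative $\Lambda'(s_0)$ is therefore a nondegenerate normal variable. So it is almost surely nonzero, and $\Lambda_*<\Lambda(s_0)$. Taking expectations gives $\mathbb E\Lambda_*<A_*$. ∎

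*Proof of Theorem 3.* By the Dvoretzky–Kiefer–Wolfowitz inequality, $\|F_n-F\|_\infty$ has mean $O(n^{-1/2})$ and is at most $\ell n^{-1/2}$ w.o.p. The proof of Lemma 3 then shows that, w.o.p., step 1 returns exactly $r-1$ points, the $j$th within $o(1)$ of $m_j$.

The bound (A.2) does not use positivity of the kernel, so it applies to $\tilde f$. Hence w.o.p. $\tilde f''\ge c$ on a fixed neighborhood of each $m_j$, and $\tilde f'$ has a unique zero $\tilde m_j$ there, with
$$|\tilde m_j-m_j|\le C|\tilde f'(m_j)|=o(1).$$
These zeros are the cuts made in step 2, and so $d(\tilde{\mathscr C},\mathscr C_0)\le C\sum_j|\tilde f'(m_j)|$. With $h_q=n^{-1/(2q+1)}$, the variable $\tilde f'(m_j)$ has mean $O(h_q^{q-1})$ and variance $O((nh_q^3)^{-1})$. Thus $\mathbb E|\tilde f'(m_j)|=O(n^{-(q-1)/(2q+1)})$.

On the same event $\tilde{\mathscr C}$ has $r$ cells. A matching of $\hat{\mathscr C}_h$ with $\tilde{\mathscr C}$ has at most $r$ pairs, and each intersection is an interval. Therefore, for all $h$ simultaneously,
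$$|d_n(\hat{\mathscr C}_h,\tilde{\mathscr C})-d(\hat{\mathscr C}_h,\tilde{\mathscr C})|\le2r\|F_n-F\|_\infty.$$
The definition of $\hat h$ and two applications of the triangle inequality give
$$
{\rm DM}(\hat h)\le{\rm DM}_*+2d(\tilde{\mathscr C},\mathscr C_0)+4r\|F_n-F\|_\infty .
$$
Taking expectations, and using ${\rm DM}\le1$ on the exceptional event, completes the proof. ∎
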